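# FROM THE COUPLING OF TWO MARKOV CHAINS TO THE COUPLING OF ALL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A flow of independent random fields runs a Markov chain from every initial state at once. We ask whether some such flow coalesces whenever two copies of the chain can be brought together by a Markovian coupling. For aperiodic positive Harris chains in $\mathbb R^d$, the answer is yes if the transition rule is *tame*, that is, made of countably many pieces definable in an o-minimal structure. This covers real analytic update rules, and all rules simulated exactly by a program using arithmetic, exponentials, logarithms, comparisons and uniform random numbers. No density or 1-small set is needed, and under uniform ergodicity the flow collapses in finite time. In general the answer is no. We construct a non-reversible, uniformly ergodic chain, driven by a $C^\infty$ map and a coin, which has a successful Markovian coupling, although almost every pair of initial states stays apart for ever under every flow.

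## 1. Introduction

This paper compares two ways of coupling a Markov chain. Throughout, $P(x,dy)$ is a transition kernel on a Borel set $E\subset\mathbb R^d$.

**Two chains.** A *Markovian coupling* is a pair of processes $(X_t,Y_t)$, adapted to a filtration $(\mathcal G_t)$, such that

$$(1)\qquad \mathbb P(X_{t+1}\in\cdot\,|\,\mathcal G_t)=P(X_t,\cdot),\qquad \mathbb P(Y_{t+1}\in\cdot\,|\,\mathcal G_t)=P(Y_t,\cdot).$$

We say that $P$ has a *successful* Markovian coupling if some transition kernel on $E\times E$ satisfies (1) and makes the two chains meet a.s. from every initial pair. Such a coupling may inspect both current states before it moves either of them.

**All chains.** The perfect simulation method of Propp and Wilson (1996) needs more. The move made at each state must be decided without knowing which other states are occupied.

**Definition 1.** *A* field *for $P$ is a jointly measurable random map $\mathfrak X:E\to E$ with $\mathfrak X(x)\sim P(x,\cdot)$ for every $x$. A* flow *is a family*

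$$(2)\qquad F_{s,t}=\mathfrak X^{(t-1)}\circ\cdots\circ\mathfrak X^{(s)},\qquad s<t,$$

*built from independent fields. It is an* IID flow *if these have the same law. The flow is* coalescing *if for each $x,y\in E$, a.s. $F_{0,t}(x)=F_{0,t}(y)$ for large $t$. It* collapses *if a.s. $F_{0,t}$ is a constant map for large $t$.*

Any two trajectories of a flow form a Markovian coupling. Our subject is the converse: does a successful Markovian coupling guarantee a coalescing flow?

The question comes from Breyer and Roberts (2002), who sought a general way of altering a given flow so that it coalesces. Their method applies an independence sampler to each field. It requires a transition density (or a Metropolis–Hastings proposal density) and 1-small sets, that is, sets on which all the measures $P(x,\cdot)$ have a common nonzero minorant. For collapse, finitely many of these must cover $E$. Chains which move only some of their coordinates at random typically have no density and no useful 1-small set. Foss and Tweedie (1998) identified uniform ergodicity as the condition for collapse, but sufficiency rests on a minorization over a block of several steps. For flows of the form (2) it fails, as we illustrate in Section 4.

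On a finite state space our question has an easy answer, since the states can be moved independently; see Grimmett and Holmes (2025). For a single step, any countable or dominated family of laws can be coupled so that all pairs are nearly maximally coupled (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). Phan et al. (2026) apply this to finitely many Metropolis–Hastings chains, and raise the problem of obtaining update functions for perfect simulation. Pairwise and simultaneous conditions have also been compared for minorization (Roberts and Rosenthal, 2001) and for monotonicity (Fill and Machida, 2001). The difficulty which these results leave open is that two chains may have to be steered through several singular relative positions before any meeting is possible.

We give two answers. The first concerns the tame kernels of Section 2. Theorem 6 shows that for such a kernel, a single IID flow achieves with positive probability every meeting that any Markovian coupling can achieve. Theorem 7 treats tame, aperiodic, positive Harris chains. If two independently started stationary copies can be made to meet with positive probability, then an arbitrarily rare modification of any IID flow is coalescing. Under uniform ergodicity it collapses.

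The second answer is Theorem 9, which shows that the implication is false in general. In the example, every flow merges almost every pair with probability exactly zero, even if its fields change with time. Apart from one coin toss, the update rule is $C^\infty$, and by Theorem 7 it could not have been real analytic.

## 2. Tame kernels

Fix an o-minimal expansion of the real field. The reader may take $\mathbb R_{\mathrm{an,exp}}$ (van den Dries and Miller, 1994). A set or map is then *definable* if it is described by a first order formula involving polynomials, the exponential function, and restrictions of real analytic functions to compact boxes. We need three standard facts (van den Dries, 1998, Chapters 1, 7 and 6).

**(O-1):** Anything described by a first order formula in definable sets and maps is definable.

**(O-2):** Given finitely many definable sets and maps, the ambient space splits into finitely many definable embedded $C^1$ submanifolds, called cells. Each of the sets is a union of cells, and each of the maps is $C^1$ on the cells of its domain. In particular, definable sets and maps are Borel.

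**(O-3):** For each definable equivalence relation, some definable map sends all points of each class to one representative of that class.

**Definition 2.** *The kernel $P$ is* tame *if there are countably many definable sets $D_n\subset E\times\mathbb R^{m_n}$ and definable maps $f_n:D_n\to E$ such that, for all $x\in E$ and Borel sets $A$,*

$$(3)\qquad P(x,A)=\sum_n\big|\{u:(x,u)\in D_n,\ f_n(x,u)\in A\}\big|,$$

*where $|\cdot|$ is Lebesgue measure.*

**Example: Programs.** Suppose that a draw from $P(x,\cdot)$ is produced by an a.s. halting program with input $x$. It may use exact arithmetic, exponentials, logarithms, comparisons, loops and calls to a uniform generator. There are countably many finite execution paths. Let $D_n$ be the set of inputs and random numbers which follow the $n$th path, and let $f_n$ be the output. Then (3) holds.

**Example: Analytic rules.** Let $E$ be open or semialgebraic, and let $P(x,\cdot)$ be the law of $f(x,U)$ with $U$ uniform on $(0,1)^m$. Suppose that $f$ is real analytic on an open set containing $E\times(0,1)^m$. Cutting this open set into countably many relatively compact boxes gives (3). Gaussian noise is included, because the Gaussian quantile function is analytic.

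**Example: Densities.** Let $E$ be open, and suppose that $P$ has a lower semicontinuous Lebesgue density $p(x,y)$. Then $p$ is a countable sum of nonnegative step functions. Taking $D_n$ to be the region under the graph of the $n$th one gives (3). Metropolis–Hastings kernels with a continuous positive target and a continuous proposal density are also tame: apply the same argument to the accepted and the rejected proposals separately.

## 3. Generating fields which merge level sets

A *label* is a Borel map $\varphi$ from a Borel subset $\operatorname{dom}\varphi$ of $\mathbb R^d$ into $\mathbb R^d$. The statement $\varphi(x)=\varphi(y)$ always includes that both sides are defined. We write $P^\varphi(x,\cdot)$ for the sub-probability measure $P(x,\varphi^{-1}(\cdot))$.

Our plan is to move each level set of one label into a level set of another, and to continue until the level sets are points.

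**Definition 3.** *A label $\psi$* feeds *a label $\varphi$ if there are $\eta\in(0,1)$, a random vector $W$ and a Borel map $g(x,w)$, defined for $x\in\operatorname{dom}\psi\subset E$ and with values in $E\cap\operatorname{dom}\varphi$, such that*

$$(4)\qquad \eta\,\mathbb P\big(g(x,W)\in\cdot\big)\le P(x,\cdot),\qquad x\in\operatorname{dom}\psi,$$

$$(5)\qquad \psi(x)=\psi(y)\ \Longrightarrow\ \varphi(g(x,w))=\varphi(g(y,w))\ \text{ for all } w.$$

The next lemma is the splitting construction of Murdoch and Green (1998), carried out on all level sets at once.

**Lemma 4.** *If $\psi$ feeds $\varphi$, there are a field and an event of probability $\eta$ on which the field maps every level set of $\psi$ into a level set of $\varphi$.*

*Proof.* Toss one coin with success probability $\eta$, independently of $W$. On success, put $\mathfrak X(x)=g(x,W)$ for all $x\in\operatorname{dom}\psi$. On failure, draw $\mathfrak X(x)$ from
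$$\big(P(x,\cdot)-\eta\,\mathbb P(g(x,W)\in\cdot)\big)/(1-\eta),$$
which is a probability kernel by (4). Outside $\operatorname{dom}\psi$, draw from $P(x,\cdot)$ in both cases. These draws can be made Borel functions of $x$ and one further uniform variable (Kallenberg, 2002, Lemma 3.22). The conclusion follows from (5). $\square$

Tameness enters only through the next result. It says that all the overlaps between pairs are accounted for by countably many feeding labels.

**Proposition 5.** *Let $P$ be tame and let $\varphi$ be a definable label. There is a countable family $\Psi(\varphi)$ of definable labels, each feeding $\varphi$, with the following property. Whenever $P^\varphi(x,\cdot)$ and $P^\varphi(y,\cdot)$ are not mutually singular, $\psi(x)=\psi(y)$ for some $\psi\in\Psi(\varphi)$.*

*Proof.* We first list the labels. Boxes are open and bounded, with rational corners, and $\mathbb R^0$ is a point of measure one. A *chart* $c$ consists of

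- an index $n$ and integers $r\ge0$, $M\ge1$;
- sets of coordinates $I\subset\{1,\dots,d\}$ and $J\subset\{1,\dots,m_n\}$, of sizes $r$ and $m_n-r$;
- boxes $V\subset\mathbb R^{m_n}$, $B\subset\mathbb R^r$ and $B'\subset\mathbb R^{m_n-r}$.

There are countably many charts. Given one, write
$$\varphi_x(u)=\varphi(f_n(x,u)),\qquad T_x(u)=\big(\varphi_x(u)_I,\ u_J\big).$$
We say that $x$ *admits* $c$ if

(i) $\varphi_x$ is defined on $V$, and $T_x$ is injective and $C^1$ there, with $|\det DT_x|\le M$;

(ii) $T_x(V)\supset B\times B'$;

(iii) for $(b,b')\in B\times B'$, the value $\varphi_x(T_x^{-1}(b,b'))$ does not depend on $b'$.

We call the value in (iii) $s_{c,x}(b)$. By (O-1), the set of points admitting $c$ is definable, and so is the map $(x,b)\mapsto s_{c,x}(b)$.

Suppose that $x$ admits $c$ and that $(b,b')$ is uniform on $B\times B'$. By (i), $|T_x(A)|\le M|A|$ for Borel $A\subset V$. Hence $T_x^{-1}(b,b')$ has a density on $V$ bounded by $M/|B\times B'|$. By (3), the law of

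$$(6)\qquad f_n\big(x,T_x^{-1}(b,b')\big)$$

is then at most $M/|B\times B'|$ times $P(x,\cdot)$. The value of $\varphi$ at the point (6) is $s_{c,x}(b)$.

Now take two charts $c_1,c_2$ with the same $r$ and $B$, and a box $H\subset\mathbb R^d$. Assign $c_1$ to the points of $H$ and $c_2$ to all other points. Among the points which admit their assigned chart $c(x)$, declare $x$ and $y$ equivalent if $s_{c(x),x}=s_{c(y),y}$ on $B$. This relation is definable, so (O-3) gives a definable label $\psi$ whose level sets are its classes.

This label feeds $\varphi$. Indeed, let $W=(b,b_1',b_2')$ be uniform on $B\times B_1'\times B_2'$, and define $g(x,W)$ by (6) in the chart assigned to $x$. The previous paragraphs give (4) and (5). We let $\Psi(\varphi)$ consist of these labels, one for each triple $(c_1,c_2,H)$.

It remains to show that the list is complete. Fix $x$ and $n$. Apply (O-2) to $\varphi_x$, and then to the sets on which its derivative has a given rank. Outside a null set, the domain of $\varphi_x$ is a union of open sets on which $\varphi_x$ is $C^1$ with constant rank. By the constant rank theorem, these are covered by countably many boxes $O$ on which $\varphi_x$ is a submersion onto an embedded $C^1$ submanifold $S=\varphi_x(O)$. The manifold $S$ is definable, and the image of Lebesgue measure on $O$ is absolutely continuous with respect to its surface measure.

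Suppose that $P^\varphi(x,\cdot)$ and $P^\varphi(y,\cdot)$ are not mutually singular. By countability, the same is true of one such image measure for $x$ and one for $y$, possibly with different indices $n$. Their manifolds $S,S'$ must have the same dimension $r$, and $S\cap S'$ must have positive $r$-dimensional measure. By (O-2), $S\cap S'$ contains an $r$-dimensional cell, and such a cell is open in both $S$ and $S'$.

Choose a nonempty open piece $S_0$ of this cell on which some coordinate projection $p\mapsto p_I$ is a diffeomorphism onto an open subset of $\mathbb R^r$. Call the inverse $s$. Pick $p\in S_0$, and $u\in O$ with $\varphi_x(u)=p$. Since $(\varphi_x)_I$ is a submersion at $u$, we can choose $J$ so that $T_x$ is a local diffeomorphism at $u$. For a small box $V\ni u$ and large $M$, condition (i) holds and $\varphi_x(V)\subset S_0$. Thus $\varphi_x=s\circ(\varphi_x)_I$ on $V$. For all small boxes $B\ni p_I$ and $B'\ni u_J$, we obtain a chart $c_1$ admitted by $x$, with $s_{c_1,x}=s$ on $B$.

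The same argument gives a chart $c_2$ admitted by $y$ with $s_{c_2,y}=s$, and we may use the same $B$ in both. Finally, choose $H$ containing $x$, and not containing $y$ unless $y=x$. The label attached to $(c_1,c_2,H)$ satisfies $\psi(x)=\psi(y)$. $\square$

We now iterate. Put
$$\Phi_0=\{\mathrm{id}\},\qquad \Phi_{k+1}=\bigcup_{\varphi\in\Phi_k}\Psi(\varphi),$$
$$R_k=\{(x,y):\varphi(x)=\varphi(y)\text{ for some }\varphi\in\Phi_k\}.$$

If $(x,y)\notin R_{k+1}$, then $P^\varphi(x,\cdot)\perp P^\varphi(y,\cdot)$ for each of the countably many $\varphi\in\Phi_k$. Every joint law with marginals $P(x,\cdot)$ and $P(y,\cdot)$ then gives $R_k$ mass zero. Since $R_0$ is the diagonal, induction shows that every Markovian coupling satisfies

$$(7)\qquad \mathbb P\big(X_k=Y_k,\ (X_0,Y_0)\notin R_k\big)=0.$$

In the other direction, each $\varphi\in\Phi_k$ is joined to the identity by $k$ feedings. Lemma 4 therefore provides $k$ independent fields whose composition is constant on every level set of $\varphi$ whenever their $k$ coins all succeed. We call them the *fields of* $\varphi$.

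Our first result needs no recurrence assumption.

**Theorem 6.** *Every tame kernel has an IID flow with the following property. For all $x,y\in E$ and $k\ge1$, if some Markovian coupling started at $(x,y)$ has $\mathbb P(X_k=Y_k)>0$, then $\mathbb P\big(F_{0,k}(x)=F_{0,k}(y)\big)>0$.*

*Proof.* At each step, choose among the countably many fields of all the labels in $\bigcup_k\Phi_k$, giving each a positive probability. By (7), $\varphi(x)=\varphi(y)$ for some $\varphi\in\Phi_k$. With positive probability the first $k$ choices are the fields of $\varphi$, in order, and their coins all succeed. $\square$

## 4. Coalescence and collapse

In this section $P$ is aperiodic and positive Harris recurrent. We use only the consequence that there is a stationary law $\pi$ with $P^t(x,A)\to\pi(A)$ for every $x$ and every Borel set $A$.

**Theorem 7.** *For a tame, aperiodic, positive Harris kernel, the following are equivalent.*

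*(a) Some Markovian coupling started from $\pi\otimes\pi$ meets with positive probability.*

*(b) There is a successful Markovian coupling.*

*(c) There is a coalescing IID flow.*

*Suppose that they hold, and let a field $\mathfrak X$ and a number $\epsilon\in(0,1)$ be given. The flow in (c) can be chosen to use a copy of $\mathfrak X$ with probability $1-\epsilon$ at each step. If $P$ is uniformly ergodic, it can also be chosen to collapse, in a time with geometric tails.*

*Proof.* Clearly (c) implies (b) and (b) implies (a). Assume (a). By (7), there are $k$ and $\varphi\in\Phi_k$ with
$$(\pi\otimes\pi)\{(x,y):\varphi(x)=\varphi(y)\}>0.$$
By Fubini's theorem, some level set $A$ of $\varphi$ has $\pi(A)>0$. The $k$ fields of $\varphi$ map $A$ to a single point with positive probability.

We next move most of the state space into $A$. Put $\delta=\pi(A)/2$, and choose $n\ge1$ so large that
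$$C=\{x:P^n(x,A)\ge\delta\}$$
has $\pi(C)>1/2$. If $P$ is uniformly ergodic, choose $n$ so that $C=E$. For $0\le j\le n$, let
$$A_j=\{x:P^j(x,A)\ge2^{j-n}\delta\}.$$
Thus $A_0=A$ and $A_n=C$. For $x\in A_{j+1}$,
$$2^{j+1-n}\delta\le\int P(x,dy)P^j(y,A)\le P(x,A_j)+2^{j-n}\delta,$$
so $P(x,A_j)\ge2^{-n}\delta$. Hence a constant label on $A_{j+1}$ feeds a constant label on $A_j$, with $g(x,W)$ drawn from $P(x,\cdot)$ conditioned on $A_j$. Lemma 4 gives $n$ fields which, with positive probability, carry all of $C$ into $A$.

We now have $\ell=n+k$ fields. At each step, use a fresh copy of $\mathfrak X$ with probability $1-\epsilon$. Otherwise use a fresh copy of one of the $\ell$ fields, chosen uniformly. Let $G_s$ be the event that these fields are chosen in the right order at times $s,\dots,s+\ell-1$, and that their coins all succeed. It has a fixed probability $\beta>0$, it is independent of the fields before time $s$, and

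$$(8)\qquad F_{s,s+\ell}\text{ is constant on }C\quad\text{whenever }G_s\text{ occurs}.$$

Let $h(x,y)$ be the probability that the trajectories from $x$ and $y$ ever meet. By (8),
$$h(x,y)\ge\beta\lim_{s\to\infty}\big(P^s(x,C)+P^s(y,C)-1\big)=\beta\big(2\pi(C)-1\big)>0.$$
By the Markov property and Lévy's zero-one law, $h(F_{0,t}(x),F_{0,t}(y))$ converges a.s. to the indicator of meeting. The lower bound does not depend on $(x,y)$, so this indicator equals one a.s. This proves (c).

If $C=E$, then (8) shows that $F_{0,j\ell}$ is constant outside an event of probability $(1-\beta)^j$. $\square$

Collapse implies uniform ergodicity, by the coupling inequality. Thus *a tame kernel has a collapsing IID flow if and only if it is uniformly ergodic and has a successful Markovian coupling.*

In that case collapse can be certified without following any trajectory, since $G_s$ depends only on the choices of field and on the coins. Extend the flow to negative times, and let $s$ be the first of $-\ell,-2\ell,\dots$ for which $G_s$ occurs. The constant value of $F_{s,0}$ is an exact draw from $\pi$ (Propp and Wilson, 1996). Our proof gives no numerical bound on $\ell$ or $\beta$.

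For the kernels in the third example of Section 2, condition (a) is automatic. The density of moves is bounded below on some product of open sets whose first factor has positive $\pi$-measure. For those kernels, then, neither an envelope nor a finite cover by 1-small sets is needed. The next two examples have no density at all.

**Example: Kinetic Langevin scheme.** For a real analytic potential $V$, a step size $h>0$ and a standard Gaussian vector $W$, consider
$$(q,v)\mapsto\big(q+hv,\ v-hv-h\nabla V(q)+\sqrt{2h}\,W\big).$$
Every 1-small set lies in a level set of $\varphi(q,v)=q+hv$, and so is Lebesgue null. However, the next value of $\varphi$ is a nondegenerate Gaussian. Two chains can therefore agree on $\varphi$ after one step and meet after two. Theorem 7 applies whenever the scheme is aperiodic and positive Harris.

**Example: Points and lines.** On $[0,1)^2$, with $U$ uniform, consider the tame rule
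$$(a,b)\mapsto\big(U,\ b+(1+a)U \bmod 1\big).$$
After two steps, given the second noise variable, the last coordinate is an affine function (mod 1) of the first noise variable with slope at least one. Hence $P^2(x,\cdot)$ dominates half of Lebesgue measure, and $P$ is uniformly ergodic. But the curves which carry $P(x,\cdot)$ and $P(y,\cdot)$ share only finitely many points when $x\ne y$. No Markovian coupling ever joins two distinct states, so condition (a) cannot be omitted.

## 5. Five steps which a flow cannot imitate

We turn to the counterexample. The values of a field at two states resemble the answers of two players who share random numbers but cannot see each other's questions. A Markovian coupling sees both questions. We shall describe a game in which this makes a large difference, and then a chain which forces the game to be played.

For each *level* $i\ge1$, put
$$q=64^i,\qquad k=4^i,\qquad \epsilon_i=2^{-i-1}.$$
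A *word* is a function $w:\mathbb F_q\to\mathbb F_q$. Let $[w]$ be its coset modulo the polynomials of degree less than $k$. Let $\operatorname{agr}(w,w')$ be the proportion of points at which two words agree.

A *noisy pair* $(w,w')$ is generated independently at each point of $\mathbb F_q$. With probability $1-\epsilon_i$ the two values are equal and uniform, and otherwise they are independent and uniform.

The cosets of a noisy pair contain words which almost agree. The next lemma shows that such words cannot be picked separately. Its Fourier argument is adapted from the study of quotients of the cube by codes in Khot and Naor (2006).

**Lemma 8.** *There are numbers $\gamma_i\to0$ with the following property. If $A$ and $B$ are maps which select one word from each coset at level $i$, and $(w,w')$ is a noisy pair, then*
$$\mathbb E\operatorname{agr}\big(A[w],B[w']\big)\le\gamma_i.$$

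*Proof.* A character $\chi$ of the additive group of words is a product of characters of the individual values. Let $|\chi|$ be the number of nontrivial factors. Then $\mathbb E\,\chi(w)\overline{\chi'(w')}$ equals $(1-\epsilon_i)^{|\chi|}$ if $\chi=\chi'$, and vanishes otherwise.

A function of the coset involves only characters which are trivial on the polynomials of degree less than $k$. These polynomials take arbitrary values at any $k$ points, so every nontrivial such character has $|\chi|>k$. For real functions $g,h$ of the coset, we conclude that
$$\big|\operatorname{Cov}\big(g[w],h[w']\big)\big|\le(1-\epsilon_i)^k\|g\|_2\|h\|_2.$$
Apply this to the indicators of $\{A[w](j)=c\}$ and $\{B[w'](j)=c\}$. Sum over $c$ using the Cauchy–Schwarz inequality, and average over $j$. With $\tilde w$ a uniform word independent of $w$, we get
$$\mathbb E\operatorname{agr}\big(A[w],B[w']\big)\le\mathbb E\operatorname{agr}\big(A[w],B[\tilde w]\big)+(1-\epsilon_i)^k.$$

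Let $m=8^i$. If $A[w]$ and $B[\tilde w]$ agree at $m$ points, then the uniform word $w-\tilde w$ agrees at $m$ points with a polynomial of degree less than $k$. This has probability at most $q^k\binom qm q^{-m}\le q^k/m!$. We may therefore take
$$\gamma_i=(1-\epsilon_i)^k+m/q+q^k/m!.$$
The first two terms tend to zero because $k\epsilon_i=2^{i-1}$ and $q=m^2$. The third is at most $m^{2k}(e/m)^m$, which tends to zero because $k/m\to0$. $\square$

Let $\Sigma=\{0,1\}^{\mathbb N}$ carry the fair coin measure $\lambda$. We identify $\Sigma$ with the ring of 2-adic integers, so that $\lambda$ is Haar measure.

A point $\theta\in\Sigma$ will generate the questions. From a finite block of its digits, with disjoint blocks for different levels, we produce the following independent objects at level $i$:

- a uniform word $w^i$;
- a set $M_i\subset\mathbb F_q$, containing each point independently with probability $\epsilon_i$;
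- a uniform word $w^{i,s}$ for each $s\in\{0,1\}^i$.

For $z\in\Sigma$, let $w^i_z$ equal $w^i$ outside $M_i$ and $w^{i,s}$ on $M_i$, where $s$ consists of the first $i$ digits of $z$. Put
$$\sigma(z,\theta)=\big([w^i_z]\big)_{i\ge1}.$$
The words $w^i_z$ and $w^i_{z'}$ always agree outside $M_i$. If $z\ne z'$, they form a noisy pair for all large $i$.

Starting from $z\in\Sigma$, we take five steps. Each uses a fresh noise variable with law $\lambda$. The part of the state after the semicolon is called the *tag*.

**(S-0):** With noise $\theta$, move from $z$ to $\big(\sigma(z,\theta);\,(\theta,0)\big)$.

**(S-1), (S-2):** With noise $u$, move from $\big(\sigma;(\alpha,\beta)\big)$ to $\big(\sigma;(u,\beta+\alpha u)\big)$.

**(S-3):** Move from $(\sigma;\tau)$ to $(v;\tau)$, where the words $v^i$ are drawn independently and uniformly from the cosets $\sigma^i$.

**(S-4):** Move from $(v;\tau)$ to $\big((j_i,v^i(j_i))_{i\ge1};\tau\big)$, where the points $j_i$ are independent and uniform.

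Every finite choice here is among a number of options which is a power of two. So step (S-$l$) is given by a continuous map $g_l:C_l\times\Sigma\to C_{l+1}$, where $C_0=\Sigma$ and each $C_l$ is a countable product of finite sets. We record three properties.

*(P-1) Different tags stay different.* If $(\alpha,\beta)\ne(\alpha',\beta')$, equal tags after (S-1) or (S-2) require equal noises $u$ with $(\alpha-\alpha')u=\beta'-\beta$. There is at most one such $u$, so this has probability zero under any coupling. Steps (S-3) and (S-4) do not change the tag.

*(P-2) The tag hides $\theta$.* After (S-2), the tag is $\tau=\big(u_2,(\theta+u_2)u_1\big)$. Multiplication by a nonzero 2-adic integer carries $\lambda$ to the uniform law on an open subgroup. Hence the law of $(\theta,\tau)$ is absolutely continuous with respect to $\lambda^{\otimes3}$.

*(P-3) From any $z,z'$, a Markovian coupling agrees after (S-4) with probability at least $1/2$.* Use common noise in every step except (S-3). There, put $v'^i=v^i+\Delta^i$, where $\Delta^i$ is a word of smallest support in the coset $\sigma'^i-\sigma^i$. This support has at most $|M_i|$ points. The probability that some $j_i$ falls in it is at most $\sum_i\epsilon_i=1/2$.

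## 6. A smooth chain with no coalescing flow

We now place these five steps inside a smooth chain. Its other transitions are modelled on the points and lines example, so that they offer no opportunity to meet.

Let $E=\{0,\dots,5\}\times[0,1]^4$, viewed as six disjoint cubes in $\mathbb R^4$. We write $x=(l;c,r,a,b)$ and call $l$ the *phase*. Let $K\subset[0,1]$ be a symmetric Cantor set of Lebesgue measure $\kappa\ge9/10$. We identify $K$ with $\Sigma$ in the natural way, so that normalized Lebesgue measure becomes $\lambda$. Fix a $C^\infty$ function $\rho:\mathbb R\to[0,1]$ whose zero set is $K$.

We need topological embeddings $e_l$ of $C_l$ in the cube of phase $l$, and $C^\infty$ functions $G_l$ with values in $[0,1]$, such that

$$(9)\qquad e_{l+1}\big(g_l(\xi,u)\big)=\big(l+1;\,G_l(e_l(\xi),u),0,0,0\big),\qquad \xi\in C_l,\ u\in K.$$

Let $e_0$ be a homeomorphism of $\Sigma$ onto $\{(0;0,0,a,b):a,b\in K\}$. Given $e_l$, regard $C_{l+1}$ as a closed subset of $\{0,1\}^{\mathbb N}$. The $n$th digit of $g_l$ is a locally constant function on the compact set $e_l(C_l)\times K$. It therefore extends to a compactly supported $C^\infty$ function $\chi_n$ with values in $[0,1]$. Choose $0<\delta_n\le3^{-n}$ with
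$$\delta_{n+1}\le\delta_n/3,\qquad \delta_n\|\chi_n\|_{C^n}\le2^{-n}.$$
Then $G_l=\sum_n\delta_n\chi_n$ is $C^\infty$, the map $e_{l+1}(\xi)=(l+1;\sum_n\delta_n\xi_n,0,0,0)$ is an embedding, and (9) holds.

Put $h_x(u)=(c+ru+au^2+bu^3)/4$. For $u\in[0,1]$ and $l\le4$, define

$$(10)\qquad f(x,u)=\big(l+1;\ G_l(x,u),\ r',\ r'u,\ r'h_x(u)\big),\qquad r'=\tfrac12\big(r+\rho(u)\big).$$

For $l=5$, define

$$(11)\qquad f(x,u)=\big(0;\ 0,\ \tfrac12(\rho(u)+\rho(b')),\ u,\ b'\big),\qquad b'=\tfrac12\big(u+h_x(u)\big).$$

The map $f:E\times[0,1]\to E$ is $C^\infty$. Let $P$ be the kernel which moves from $x$ to $f(x,U)$ with $U$ uniform, except that in phase 5 it first tosses a fair coin and stays at $x$ on heads.

**Theorem 9.** *The kernel $P$ is uniformly ergodic. It has a successful Markovian coupling whose meeting time has geometric tails, uniformly in the initial pair. Nevertheless, there is a set $N\subset E\times E$ with $(\pi\otimes\pi)(N)=1$ such that every flow for $P$, IID or not, satisfies*
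$$\mathbb P\big(F_{0,t}(x)=F_{0,t}(y)\text{ for some }t\big)=0\qquad\text{for all }(x,y)\in N.$$
*The set $N$ contains every pair of distinct states of phase 5.*

*Proof.* Call a state *clean* if it lies in some $e_l(C_l)$, and identify it with the corresponding point of $C_l$. From a clean state of phase $l\le4$, the chain performs (S-$l$) if $U\in K$, and otherwise moves to a state with $r>0$. The property $r>0$ is preserved by (10). The image of a state under (11) is clean or has $r>0$.

Let $E^\circ$ consist of the clean states, the states with $r>0$, and all states of phase 5. This set is absorbing, and it is reached within five steps.

*The coupling.* Move equal states together. For two clean states of the same phase $l\le4$, proceed as follows. With probability $\kappa$, use noises in $K$ coupled as in (P-3). Otherwise use a common noise, uniform outside $K$. Move all other pairs independently.

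From any initial pair, both chains are in phase 5 at time 5 with probability at least $2^{-10}$. In (11) we have $db'/du\ge1/2$, so $b'\notin K$ has probability at most $2(1-\kappa)$. Each chain therefore moves next to a clean state of phase 0 with probability at least $\frac12\big(1-3(1-\kappa)\big)\ge\frac13$. By (P-3), two such states meet within five more steps with probability at least $\kappa^5/2$.

The probability of meeting within eleven steps is thus bounded below, uniformly in the initial pair. This gives the geometric tails, and the coupling inequality gives uniform ergodicity.

*The set $N$.* Call two states *linked* if they are clean, have the same phase $l\in\{1,2,3,4\}$, and have equal tags. Let $N$ be the set of pairs of distinct states of $E^\circ$ which are not linked.

For $x\in E^\circ$, the law of $f(x,U)$ has no atoms. Indeed, $U$ can be read off from the new state except in (S-3) and (S-4), and these make infinitely many independent nontrivial uniform choices. Stationarity then shows that $\pi$ has no atoms. In phases 1 to 4, the first coordinate of a tag is the noise used one or two steps earlier, so each tag value has $\pi$-measure zero there. Since also $\pi(E^\circ)=1$, we have $(\pi\otimes\pi)(N)=1$.

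*Where a meeting could occur.* Let $X_t,Y_t$ be two trajectories of a flow, started from a pair in $N$. Suppose that they are currently at distinct states $x,y$.

If either chain stays put, they a.s. do not meet at this step, because there are no atoms. If both move, they can meet only if they have the same phase, and then $h_x-h_y$ is a nonzero polynomial. A common image under (11), or under (10) with $r'>0$, requires equal noises $u$ with $h_x(u)=h_y(u)$. This has probability zero. A first meeting can therefore occur only through a step (S-$l$), from two clean states to a clean state.

Now trace such a meeting backwards. The predecessor of a clean state of phase 1 to 4 is clean. By (P-1), the tags were a.s. equal all the way back to phase 1. The initial pair was not linked, so at some time the chains occupied distinct clean states of phase 0, at most five steps before they met.

By the independence of the fields, it is therefore enough to consider an arbitrary flow started from distinct $z,z'\in C_0$. We must show that a.s. the chains do not share a clean state at any time $t\le5$. Chains which have met stay together, and remain clean with probability $\kappa$ at each of these steps. So it suffices to prove

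$$(12)\qquad \mathbb P\big(X_5=Y_5\text{ and this state is clean}\big)=0.$$

*Reduction to the game.* On the event in (12), the chains are a.s. linked at times 1, 2 and 3. Equality of the tags at time 1 means that they used the same $\theta$. Hence

$$(13)\qquad X_3=\big(\sigma(z,\theta);\tau\big),\qquad Y_3=\big(\sigma(z',\theta);\tau\big),$$

where $\theta$ and $\tau$ can be read from the trajectory of $X$ alone.

Let $p(\theta,\tau)$ be the probability that $F_{3,5}$ sends the two states in (13) to the same clean state. Since $F_{3,5}$ is independent of the earlier fields, the probability in (12) is at most
$$\mathbb E\big[p(\theta,\tau);\ X_3\text{ is clean}\big].$$
The process $X$ is a Markov chain with kernel $P$. By (P-2), the law of $(\theta,\tau)$ on the event that $X_3$ is clean is absolutely continuous with respect to $\lambda^{\otimes3}$. It remains to show that $\int p\,d\lambda^{\otimes3}=0$.

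Give $(\theta,\tau)$ the law $\lambda^{\otimes3}$, independently of the fields. When $\mathfrak X^{(3)}$ sends the two states in (13) to clean states, write these as $(v;\tau)$ and $(v';\tau)$. A common clean state at the next step requires $v^i(j_i)=v'^i(j_i)$, where $j_i$ is the uniform point drawn by the first chain. Thus, for every $i$,

$$(14)\qquad \int p\,d\lambda^{\otimes3}\le\mathbb E\big[\operatorname{agr}(v^i,v'^i);\ \text{both images are clean}\big].$$

Condition on the field $\mathfrak X^{(3)}$, on $\tau$, and on the digits of $\theta$ outside the block for level $i$. The first state in (13) is now a function of $[w^i_z]$ alone, and the second is a function of $[w^i_{z'}]$ alone. Hence
$$v^i=A[w^i_z],\qquad v'^i=B[w^i_{z'}]$$
for two selection maps $A$ and $B$, which we define arbitrarily where the image is not clean. For large $i$, the conditional law of $(w^i_z,w^i_{z'})$ is that of a noisy pair. By Lemma 8, the right side of (14) is at most $\gamma_i$. Letting $i\to\infty$ proves (12). $\square$

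The obstruction is not caused by the joint measurability required in Definition 1. In the last step, each of the two states ranges over a finite set, so only a finite dimensional law of the field is used. The proof therefore also applies to the two-point motion of any fields whose two-point laws depend measurably on the pair of states.

The chain of Theorem 9 is not reversible. We do not know whether a reversible positive Harris chain with a successful Markovian coupling, tame or not, must have a coalescing flow.
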